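# A Fourth-Root Threshold for Personal Step Sizes in Federated Learning with Partial Model Personalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In partial model personalization, $m$ of $n$ clients are sampled per round, and each takes $K$ local steps on a shared and a personal variable. The guarantees of Chen, Cao, Yuan and Wen for FedAvg-P and Scaffold-P need a personal outer step size $\eta_v\ge\sqrt{n/m}$, which keeps the length $h=LK\gamma_v$ of the personal run below $\sqrt{m/n}$. This paper determines how far that requirement can be relaxed. For $K\ge2$, under their other step-size conditions up to constants, the convergence threshold of Scaffold-P on smooth non-convex problems is $h\asymp(m/n)^{1/4}$. Below it, the method converges. Above it, the expected loss can grow exponentially, even with identical clients, exact gradients and strongly convex personal problems. We also find the exact cost of a small $\eta_v$. For exact gradients, $m\ge n^{2/3}$, $T\ge(n/m)^{3/2}$ rounds and the best effective step size $\gamma\le1/(LK)$, the worst-case rate is $\Theta\big((1+(n/m)^{1/2}/\eta_v)/T\big)$. After a short final fine-tuning it is $\Theta\big((1+(n/m)^{1/4}/\eta_v)/T\big)$.

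**Key words.** federated learning, personalization, non-convex optimization, lower bounds

**AMS subject classifications.** 68Q25, 90C15, 90C26

## 1. Introduction

Federated learning (FL) [14] trains a model on data that stay with the clients. Since one model may not suit every client, the parameters are often split into a shared part $u\in\mathbb R^{d_u}$ and personal parts $v_i\in\mathbb R^{d_v}$. This gives the partial model personalization problem [4, 17]

$$\min_{u,\mathbf v}\ f(u,\mathbf v):=\frac1n\sum_{i=1}^n f_i(u,v_i),\qquad f_i(u,v_i)=\mathbb E_{\xi\sim\mathcal D_i}F(u,v_i;\xi).\tag{1.1}$$

Client sampling puts the two parts on different clocks. The shared variable moves in every round, whereas $v_i$ moves in only a fraction $m/n$ of the rounds. Moreover, a client computes its shared gradients at locally adapted copies of $v_i$. The resulting bias acts on $u$ in every round and must be paid for by the slow progress of $\mathbf v$.

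Existing analyses control this bias by keeping the personal run short. Let $h=LK\gamma_v$, where $L$ is the smoothness constant and $\gamma_v$ is the personal inner step size. The analyses of FedSim and FedAlt [17] take $h=O(\sqrt{m/n})$ for fully coupled variables. Chen, Cao, Yuan and Wen [3] obtain better rates with FedAvg-P and Scaffold-P, which extrapolate each personal update by an outer step size $\eta_v$. They assume

$$\gamma_u\eta_u=\gamma_v\eta_v=\gamma,\qquad \eta_u\ge\sqrt m,\qquad LK\gamma\lesssim\min(1,m/n^{2/3}),\tag{1.2}$$

together with $\eta_v\ge\sqrt{n/m}$. For Scaffold-P they prove, in the notation of Section 2,

$$\frac1T\sum_{t<T}\Big(\mathcal G_u^t+\frac mn\mathcal G_v^t\Big)\lesssim\frac{F_0}{TK\gamma}+L\gamma\Big(\frac{\sigma_u^2}m+\frac{m\sigma_v^2}n\Big).\tag{1.3}$$

Their condition on $\eta_v$ again forces $h=O(\sqrt{m/n})$.

These results leave two questions open. First, is the square root needed for (1.3)? Second, does a longer personal run only slow the method down, or can it destroy convergence while every step size is far below $1/L$?

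### 1.1. Contributions

The two questions have different thresholds. We describe the results under (1.2) with $K\ge2$. The theorems also allow $\gamma_u\eta_u\ne\gamma_v\eta_v$ and alternating local updates.

- **Convergence up to the fourth root.** The guarantee for Scaffold-P extends to $h\lesssim(m/n)^{1/4}$. After a short fine-tuning, the output satisfies (1.3) with one additional noise term, $h^2\sigma_v^2/K$. Without fine-tuning, the bound loses a factor $1+h^2n/m$. Analogous results hold for FedAvg-P, FedSim and FedAlt under bounded gradient dissimilarity (Theorem 3.5).

- **Exponential divergence beyond it.** If $h$ exceeds a large constant times $(m/n)^{1/4}$, there is an instance on which the expected loss of Scaffold-P grows exponentially for all time. The clients are identical, the gradients are exact, $u$ is a scalar, and the loss is nonnegative and strongly convex in $v$ (Theorem 4.5). A variant with bounded gradient dissimilarity keeps FedAvg-P away from stationarity for $\exp(n^{\Omega(1)})$ rounds (Corollary 4.6).

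- **Exact rates.** A quadratic example shows that the factor $1+h^2n/m$ is necessary on long horizons. For exact gradients, $m\ge n^{2/3}$ and $T\ge(n/m)^{3/2}$, this yields the tuned rate of Scaffold-P for every $\eta_v\ge1$ (Corollary 4.8). In that regime, the condition $\eta_v\gtrsim\sqrt{n/m}$ of [3] is optimal for the stored iterates, and $\eta_v\gtrsim(n/m)^{1/4}$ is optimal for the fine-tuned ones.

**Table 1.** Worst-case order of the left side of (1.3) for Scaffold-P under (1.2), with exact gradients, $K\ge2$ and $T\ge n/(mLK\gamma)$. Boundaries hold up to absolute constants.

| Personal run length | Stored iterates | Fine-tuned iterates | Covered by [3] |
|---|---|---|---|
| $h\lesssim(m/n)^{1/2}$ | $\frac{F_0}{TK\gamma}$ | $\frac{F_0}{TK\gamma}$ | upper bound, stored iterates |
| $(m/n)^{1/2}\lesssim h\lesssim(m/n)^{1/4}$ | $\frac{h^2n}{m}\cdot\frac{F_0}{TK\gamma}$ | $\frac{F_0}{TK\gamma}$ | no |
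| $h\gtrsim(m/n)^{1/4}$ | exponential growth | exponential growth | no |

### 1.2. Other related work

On quadratics, local update methods minimize a surrogate loss [1]. Charles and Rush [2] showed that in general the FedAvg update need not be a gradient field, and that two heterogeneous clients can make it cycle. Mishchenko, Hanzely and Richtárik [15] analyzed first-order meta-learning as an inexact gradient method on Moreau envelopes. These two works are the closest to ours in technique. We apply the viewpoint of [15] to the personal block alone, and determine when the non-gradient remainder outweighs the progress of that block. Moreau envelopes also appear as personalized objectives [6] and as potential functions [5]. Our upper bound uses the virtual full participation of [17] and the staleness potential of [18, 13].

Lower bounds for specific algorithms are known for fully shared convex problems, including FedAvg [7] and Scaffold [19]. Oracle lower bounds for convex personalized FL appear in [8, 9], and for non-convex finite sums in [12]. The method of [16] solves the personal problems almost exactly, and [11] compares simultaneous and alternating block updates. We know of no earlier necessary condition that relates the personal step size to $m/n$.

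### 1.3. Organization

Section 2 fixes the algorithms and assumptions. Section 3 proves convergence below the threshold. Section 4 proves the lower bounds and derives the exact rates. Two proofs are deferred to Appendix A.

## 2. Preliminaries

### 2.1. Notations and algorithms

Table 2 lists the notation. Throughout, $n\ge2$ and $\eta_u,\eta_v\ge1$. The letter $C$ denotes an absolute constant that may change from line to line.

**Table 2.** Notation.

| Symbol | Meaning |
|---|---|
| $p=m/n$ | participation rate |
| $\gamma_u,\gamma_v$ and $\eta_u,\eta_v$ | inner and outer step sizes |
| $h_u=LK\gamma_u$, $h=LK\gamma_v$ | lengths of the local runs |
| $\alpha=K\gamma_u\eta_u$, $\beta=K\gamma_v\eta_v$ | effective step sizes per round |
| $\rho=p\beta/\alpha$ | relative speed of the personal block; $\rho=m/n$ under (1.2) |
| $\mathcal G_u^t$ | $\mathbb E\Vert\nabla_uf(u^t,\mathbf v^t)\Vert^2$ |
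| $\mathcal G_v^t$ | $\frac1n\sum_i\mathbb E\Vert\nabla_vf_i(u^t,v_i^t)\Vert^2$ |
| $F_0$ | $f(u^0,\mathbf v^0)-\inf f$, assumed finite |

Let $I=\{0,\dots,K-1\}$ for *simultaneous* updates and $I=\{K,\dots,2K-1\}$ for *alternating* updates. In round $t$, client $i$ starts from $(u_{i,0},v_{i,0})=(u^t,v_i^t)$ and computes, for $0\le k\le\max I$,

$$\begin{aligned}u_{i,k+1}&=u_{i,k}-\gamma_u\mathbf 1_{\{k\in I\}}\big(\nabla_uF(u_{i,k},v_{i,k};\xi_{i,k})+e_i^t\big),\\ v_{i,k+1}&=v_{i,k}-\gamma_v\mathbf 1_{\{k<K\}}\nabla_vF(u_{i,k},v_{i,k};\xi_{i,k}).\end{aligned}$$

Let $P_i^t$ and $Q_i^t$ be the averages of the $K$ stochastic gradients used for $u$ and for $v$, respectively. For a uniformly random $m$-subset $\mathcal S^t$ of the clients,

$$u^{t+1}=u^t-\frac\alpha m\sum_{i\in\mathcal S^t}(P_i^t+e_i^t),\qquad v_i^{t+1}=v_i^t-\beta\,\mathbf 1_{\{i\in\mathcal S^t\}}Q_i^t.\tag{2.1}$$

The two algorithms differ in the correction $e_i^t$.

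- **FedAvg-P** uses $e_i^t=0$.
- **Scaffold-P** uses $e_i^t=\frac1n\sum_jc_j^t-c_i^t$. Here $c_i^0$ averages $K$ stochastic $u$-gradients at $(u^0,v_i^0)$. Then $c_i^{t+1}=P_i^t$ for $i\in\mathcal S^t$, and $c_i^{t+1}=c_i^t$ otherwise.

In both cases $\sum_ie_i^t=0$. With simultaneous updates these are the algorithms of [3]. When $\eta_u=\eta_v=1$, the simultaneous and alternating versions of FedAvg-P are FedSim and FedAlt [17]. In the analysis every client performs the local run virtually, so $\mathcal S^t$ is independent of all local runs of round $t$.

To obtain the *fine-tuned iterate* $\tilde v_i^t$, client $i$ draws $k_i\in I$ uniformly and independently. It then takes $\min(k_i,K)$ stochastic gradient steps of size $\gamma_v$ on $f_i(u^t,\cdot)$, starting from $v_i^t$. This is done only once, when the output $u^t$ is delivered. We write $\tilde{\mathcal G}_u^t,\tilde{\mathcal G}_v^t$ for the measures of Table 2 at $(u^t,\tilde{\mathbf v}^t)$.

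### 2.2. Assumptions

We use the assumptions of [3].

**Assumption 2.1** (Smoothness). Each $f_i$ is differentiable, and both $\nabla_uf_i$ and $\nabla_vf_i$ are $L$-Lipschitz in each of their two arguments.

**Assumption 2.2** (Stochastic gradients). All samples are independent. The stochastic gradients in $u$ and $v$ are unbiased, with variances at most $\sigma_u^2$ and $\sigma_v^2$.

**Assumption 2.3** (Bounded gradient dissimilarity; used only for FedAvg-P). For all $(u,\mathbf v)$, we have $\frac1n\sum_i\|\nabla_uf_i(u,v_i)-\nabla_uf(u,\mathbf v)\|^2\le b^2$.

Multiplying the losses by a constant and dividing $\gamma_u,\gamma_v$ by it changes neither the iterates nor $h,h_u,\rho,L\alpha,L\beta$. We may therefore choose the value of $L$ in each proof.

## 3. Convergence below the threshold

For a sufficiently small absolute constant $\kappa\le1/8$, this section assumes

$$\rho\le1,\qquad L\alpha,\ L\beta\le\kappa,\qquad h^4\le\kappa\rho,\tag{3.1}$$

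together with one of the following settings.

- **(A)** The algorithm is FedAvg-P, Assumption 2.3 holds, and $h^2h_u^2\le\kappa\rho$. The last condition is automatic if $\gamma_u\le\gamma_v$.
- **(S)** The algorithm is Scaffold-P, $\eta_u\ge\sqrt m$, and $L\alpha\le\kappa m/n^{2/3}$.

Define

$$\theta=\frac{n-m}{m(n-1)},\qquad \mathcal N=\frac{L\alpha\sigma_u^2}{mK}+\frac{L\rho\beta\sigma_v^2}K+\frac{h_u^2\sigma_u^2+h^2\sigma_v^2}K.$$

The lemmas and proofs take $L=1$, and $C$ does not depend on $\kappa$. In setting (S),

$$h_u^2\le\frac{\alpha^2}m,\qquad\frac{\alpha^2}{mp}\le\kappa,\qquad\frac{\alpha^3}{mp^2}\le\kappa,\qquad\frac{\alpha\beta^2}m=\rho\beta\,\frac{\alpha^2}{mp}\le\kappa\rho\beta.\tag{3.2}$$

Since $h\le\beta$, the inequality $h^2h_u^2\le\kappa\rho$ holds in setting (S) as well.

### 3.1. Surrogate development

The personal run shifts $P_i^t$ away from $\nabla_uf_i$ by $O(h\|\nabla_vf_i\|)$. Treating the whole shift as an error leads to the condition $h^2\lesssim\rho$. Its first-order part, however, can be absorbed into the potential function.

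Put $r_k=\gamma_v\min(k,K)\le h$ and define the partial Moreau envelopes

$$M_{i,k}(u,v)=\min_w\Big\{f_i(u,w)+\frac{\|w-v\|^2}{2r_k}\Big\},\qquad M_i=\frac1K\sum_{k\in I}M_{i,k}.$$

Let $w_{i,k}(u,v)$ be the minimizer. If $r_k=0$, set $w_{i,k}=v$ and $M_{i,k}=f_i$. Our potential is $M(u,\mathbf v)=\frac1n\sum_iM_i(u,v_i)$. It satisfies $\inf f\le M\le f$.

**Lemma 3.1** (Properties of the surrogate). *We have $\nabla M_{i,k}(u,v)=\nabla f_i(u,w_{i,k})$, and $M_i$ satisfies Assumption 2.1 with constant $2$. With $g=\nabla_vf_i(u,v)$,*

$$\|w_{i,k}-v\|\le2h\|g\|,\qquad\|w_{i,k}-(v-r_kg)\|\le2h^2\|g\|.\tag{3.3}$$

*Proof.* The inner problem is strongly convex, and its solution satisfies $w=v-r_k\nabla_vf_i(u,w)$. Subtracting this equation at two points gives

$$\|u-u'\|+\|w-w'\|\le(1-r_k)^{-1}\big(\|u-u'\|+\|v-v'\|\big).$$

The envelope theorem gives the gradient formula, and the displayed inequality gives the Lipschitz bound. Finally, $\|w-(v-r_kg)\|\le r_k\|w-v\|$, which implies (3.3). ∎

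### 3.2. Convergence analysis

#### 3.2.1. Supporting lemmas

For random vectors indexed by clients, write $\|X_i\|_*^2=\frac1n\sum_i\mathbb E\|X_i\|^2$. At $(u^t,v_i^t)$, put $q_i=\nabla_uM_i$, $\bar q=\frac1n\sum_iq_i$ and $g_i=\nabla_vf_i$. Define

$$U_t^2=\mathbb E\|\bar q\|^2,\qquad V_t^2=\mathcal G_v^t,\qquad\Lambda_t=U_t^2+\rho V_t^2,\qquad H_t=\|q_i+e_i^t-\bar q\|_*,$$

$$E_t=\max_{k\le\max I}\big(\|u_{i,k}-u^t\|_*+\|v_{i,k}-w_{i,k}\|_*\big).$$

All these quantities are finite by induction on the steps. We omit $t$ within a round.

**Lemma 3.2** (Bounding $E_t$). *It holds that*

$$E^2\le C\Big(h_u^2(U^2+H^2)+h^2(h^2+h_u^2)V^2+\frac{h_u^2\sigma_u^2+h^2\sigma_v^2}K\Big)\le C\big(\kappa\Lambda+h_u^2H^2+\mathcal N\big).$$

*Proof.* By (3.3),

$$\|\nabla_uf_i(u_{i,k},v_{i,k})-q_i\|_*\le E+4hV,\qquad\|\nabla_vf_i(u_{i,k},v_{i,k})-g_i\|_*\le E+2hV.$$

Sum the local steps, using $\|q_i+e_i\|_*\le U+H$ and the orthogonality of the noise terms. This gives

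$$\begin{aligned}\|u_{i,k}-u^t\|_*&\le h_u(U+H+E+4hV)+h_u\sigma_u/\sqrt K,\\ \|v_{i,k}-(v_i^t-r_kg_i)\|_*&\le h(E+2hV)+h\sigma_v/\sqrt K.\end{aligned}$$

By (3.3), replacing $v_i^t-r_kg_i$ with $w_{i,k}$ costs at most $2h^2V$. Add the two bounds, maximize over $k$, and absorb $(h+h_u)E\le E/4$ into the left side. ∎

Separating the gradient noise, we can write

$$P_i=q_i+\delta_i+\nu_i,\qquad Q_i=g_i+\delta_i'+\nu_i',\qquad\|\delta_i\|_*\le E,\qquad\|\delta_i'\|_*\le E+2hV.\tag{3.4}$$

Given the past, the noise averages $\nu_i,\nu_i'$ have mean zero and are independent across clients. Their second moments are at most $\sigma_u^2/K$ and $\sigma_v^2/K$. For $\Delta u=u^{t+1}-u^t$, the variance formula for sampling without replacement then gives

$$\mathbb E\|\Delta u\|^2\le3\alpha^2\Big(U^2+\theta H^2+E^2+\frac{\sigma_u^2}{mK}\Big),\qquad\|Q_i\|_*^2\le C\Big(V^2+E^2+\frac{\sigma_v^2}K\Big).\tag{3.5}$$

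**Lemma 3.3** (Descent of the surrogate). *With all sums over $0\le t<T$,*

$$\sum\Lambda_t\le C\Big(\frac{F_0}\alpha+(\alpha\theta+h_u^2)\sum H_t^2+T\mathcal N\Big).$$

*Proof.* Let $M^t=M(u^t,\mathbf v^t)$ and $\Delta v_i=v_i^{t+1}-v_i^t$. By Lemma 3.1,

$$M^{t+1}-M^t\le\langle\bar q,\Delta u\rangle+\frac1n\sum_i\langle\nabla_vM_i,\Delta v_i\rangle+2\|\Delta u\|^2+\frac2n\sum_i\|\Delta v_i\|^2.$$

By (3.4), the first term has expectation at most $-\alpha(U^2-UE)$. Since $\|\nabla_vM_i-g_i\|\le2h\|g_i\|$ and $p\beta=\rho\alpha$, the second has expectation at most $-\rho\alpha\big((1-5h)V^2-2VE\big)$. Also $\|\Delta v_i\|_*^2=\rho\alpha\beta\|Q_i\|_*^2$. Young's inequality, (3.5) and $\rho\le1$ give

$$\mathbb EM^{t+1}-\mathbb EM^t\le-\frac\alpha2\Lambda+C\alpha\big(E^2+\alpha\theta H^2+\mathcal N\big).$$

Insert Lemma 3.2, absorb $C\kappa\Lambda$, and sum over $t$ using $\inf f\le M\le f$. ∎

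The next lemma is proved in Appendix A.

**Lemma 3.4** (Bounding $H_t$). *In setting (A), $H_t\le b$. In setting (S),*

$$\frac\alpha m\sum H_t^2\le C\Big(\frac{F_0}\alpha+\kappa\sum\Lambda_t+T\mathcal N\Big).$$

#### 3.2.2. Convergence rate

**Theorem 3.5** (Convergence below the threshold). *There are absolute constants $\kappa,C>0$ with the following property. Suppose Assumptions 2.1 and 2.2 and condition (3.1) hold. Put*

$$\mathcal R=\frac{F_0}{\alpha T}+\mathcal N+\begin{cases}(L\alpha\theta+h_u^2)\,b^2&\text{in setting (A)},\\0&\text{in setting (S)}.\end{cases}$$

*Then, for simultaneous or alternating updates,*

$$\frac1T\sum_{t<T}\big(\tilde{\mathcal G}_u^t+\rho\tilde{\mathcal G}_v^t\big)\le C\mathcal R,\qquad\frac1T\sum_{t<T}\big(\mathcal G_u^t+\rho\mathcal G_v^t\big)\le C\Big(1+\frac{h^2}\rho\Big)\mathcal R.\tag{3.6}$$

*Proof.* In setting (S) we have $\alpha\theta+h_u^2\le2\alpha/m$. Lemmas 3.3 and 3.4 therefore give $\frac1T\sum\Lambda_t\le C\mathcal R$ in both settings. By (3.3), $\mathcal G_u^t\le2U_t^2+8h^2V_t^2$, which proves the second bound.

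For the first, apply the first inequality of Lemma 3.2 to a run with $\gamma_u=0$. It gives

$$\|\tilde v_i^t-w_{i,k_i}\|_*^2\le C\big(h^4V^2+h^2\sigma_v^2/K\big).$$

Given the past, the vectors $\nabla_uf_i(u^t,w_{i,k_i})$ are independent, with means $q_i$ and variances at most $4h^2\|g_i\|^2$. Hence

$$\tilde{\mathcal G}_u^t\le C\big(U^2+(h^4+h^2/n)V^2+\mathcal N\big),\qquad\tilde{\mathcal G}_v^t\le C(V^2+\mathcal N).$$

Now $h^4\le\rho$ and $h^2/n\le p\beta/\alpha=\rho$. Thus $\tilde{\mathcal G}_u^t+\rho\tilde{\mathcal G}_v^t\le C(\Lambda_t+\mathcal N)$. ∎

**Remark 3.6** (Comparison with existing conditions). Under (1.2) and $\eta_v\ge\sqrt{n/m}$, we have $h^2\le\rho L\beta$, so (3.6) recovers (1.3) up to constants. Theorem 3.5 needs only $\eta_v\ge(n/m)^{1/4}$, and it allows $\eta_v=1$ whenever $m\le n^{5/9}$. For FedSim and FedAlt with a common step size $\gamma$, it applies when $LK\gamma\le\kappa(m/n)^{1/4}$.

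## 4. Lower bounds

In this section all clients have the same loss and the same initial point, and all gradients are exact. We assume

$$L\alpha,\ L\beta\le1,\qquad\text{and } K\ge2\text{ if the updates are simultaneous}.\tag{4.1}$$

Our instances satisfy Assumption 2.1 with constant $2$. We choose units in which $L=1/\epsilon$, where $\epsilon\le1/20$ is a sufficiently small absolute constant. Put $\tau=K\gamma_v=\epsilon h$ and $\tau_u=K\gamma_u=\epsilon h_u$. Then

$$\alpha,\ \beta,\ \tau,\ \tau_u\le\epsilon.$$

In Lemmas 4.1–4.4, the constants in $C$ and $O(\cdot)$ do not depend on $\epsilon$.

### 4.1. Instance development

For a small absolute constant $A>0$, define the $C^3$ bump

$$\varphi(x)=A\cos^4(\pi x/8)\,\mathbf 1_{\{|x|\le4\}},\qquad\varphi_j(x)=\varphi(x-j)\quad(j\in\mathbb Z).$$

Put $\Gamma=\int\varphi^2>0$ and $\Upsilon=\int\varphi\,(\varphi')^2>0$. For every $x$,

$$\sum_j\varphi_j^2=\Gamma,\qquad\sum_j\varphi_j\varphi_j'=0,\qquad\sum_j\varphi_j(\varphi_j')^2=\Upsilon,\qquad\sum_j\varphi_j^2\varphi_j''=-2\Upsilon.\tag{4.2}$$

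Indeed, on $[-4,4]$ each product is a trigonometric polynomial of period $8$ and degree at most $6$ that vanishes at $\pm4$. Its sum over eight points with unit spacing therefore equals its integral. The last identity then follows by integration by parts.

Fix a smooth, compactly supported function $\vartheta$ with $\vartheta(z)=z$ on $[-1,1]$. Given $\lambda\in(0,1/32]$, let $d_u=1$ and $d_v=d=\lceil1/\lambda\rceil$. Coordinates of vectors in $\mathbb R^d$ are indexed modulo $d$. Define

$$\Phi(x,z)=1+\sum_{j\in\mathbb Z}\Big(\varphi_j(x)\vartheta(z_j)+\tfrac12\varphi_j'(x)\vartheta(z_j)^2\Big).$$

For $u>0$, define the *scale* $s=\lambda u$ and the *phase* $x=\lambda^{-1}\log s$. Every client has the loss

$$f_\star(u,v)=\tfrac12\|v\|^2+\psi(u,v),\qquad\psi(u,v)=\begin{cases}s^2\,\Phi(x,v/s),&u>0,\\0,&u\le0.\end{cases}\tag{4.3}$$

The initial point is $u^0=1/\lambda$, $v_i^0=0$.

The idea is as follows. At each phase, only a few personal coordinates interact with $u$. A client whose active coordinates vanish pushes $u$ forward with force of order $\tau^2s$, although $f_\star(u,0)=s^2$ increases in that direction. The phase then advances by one unit in about $1/(\alpha\tau^2)$ rounds. In that time the active coordinates move by about $\rho s/\tau^2$ on average. If $\rho\ll\tau^4$, this is too little to cancel the push before other coordinates become active.

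**Lemma 4.1** (Regularity). *There are absolute constants $A,\lambda_0>0$ such that, for $\lambda\le\lambda_0$, the gradient $\nabla\psi$ is globally $\frac14$-Lipschitz and, for $u>0$,*

$$\Phi\ge\tfrac12,\qquad|\partial_u\psi|+\|\nabla_v\psi\|\le s.$$

*In particular, $f_\star$ is $2$-smooth and $\frac12$-strongly convex in $v$, with $\inf f_\star=0$ and $F_0=1$.*

*Proof.* With $z=v/s$,

$$\partial_u\psi=s\big(\partial_x\Phi+\lambda(2\Phi-\langle z,\nabla_z\Phi\rangle)\big),\qquad\nabla_v\psi=s\nabla_z\Phi.\tag{4.4}$$

A function of the form $s\,\Psi(x,v/s)$ has $u$-derivative $\partial_x\Psi+\lambda(\Psi-\langle z,\nabla_z\Psi\rangle)$ and $v$-gradient $\nabla_z\Psi$. At most eight summands of $\Phi$ are nonzero, and $\vartheta$ has compact support. Hence, for $u>0$,

$$|\Phi-1|\le CA,\qquad\|\nabla\psi\|\le C(A+\lambda)s,\qquad\|\nabla^2\psi\|\le C(A+\lambda).$$

Both $\psi$ and $\nabla\psi$ tend to zero uniformly in $v$ as $u\downarrow0$, so the Lipschitz bound extends across $u=0$. Now take $A$ and $\lambda_0$ small. ∎

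### 4.2. Divergence analysis

#### 4.2.1. Supporting lemmas

From now on $\lambda\le\epsilon\tau^2$. We first compute the push of a client that starts at $v=0$ and keeps $u$ fixed.

**Lemma 4.2** (The second-order push). *Fix $u>0$. Let $\bar v_k$ be the result of $\min(k,K)$ gradient steps of size $\gamma_v$ on $f_\star(u,\cdot)$, starting from $0$. Then $|\partial_uf_\star(u,\bar v_k)|\le C\tau^2s$ for all $k$, and*

$$\frac1K\sum_{k\in I}\partial_uf_\star(u,\bar v_k)\le-\Big(\frac\Upsilon8-C\epsilon\Big)\tau^2s.$$

*Proof.* By Lemma 4.1, $z=\bar v_k/s$ has norm at most $\tau$, so $\vartheta$ acts as the identity. Each coordinate with $|j-x|<4$ follows the recursion

$$z_j\leftarrow z_j-\gamma_v\big(\varphi_j+(1+\varphi_j')z_j\big).$$

After $k\le K$ steps,

$$z_j=-\varphi_j\Big(k\gamma_v-\binom k2\gamma_v^2(1+\varphi_j')+O(\tau^3)\Big).$$

By (4.2), the first-order terms cancel in

$$\partial_x\Phi=\sum_j\big(\varphi_j'z_j+\tfrac12\varphi_j''z_j^2\big)=\Big(\binom k2-k^2\Big)\gamma_v^2\Upsilon+O(\tau^3).$$

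Hence (4.4) gives

$$\partial_uf_\star(u,\bar v_k)=-s\Big(\frac{k(k+1)}2\gamma_v^2\Upsilon+O(\epsilon\tau^2)\Big).$$

The average of the coefficient $k(k+1)/2$ is $(K^2-1)/6$ for simultaneous updates and $K(K+1)/2$ for alternating updates. Under (4.1), both are at least $K^2/8$. ∎

**Lemma 4.3** (Bounding one local run). *Let a client start at $(u,v)$ with $u>0$ and correction $|e|\le8s$. Put $J=\{j:|j-x|\le5\}$. Then:*

1. $|P|\le2s$.
2. *$|(v-\beta Q)_j|\le|v_j|+2\beta s$ for $j\in J$ modulo $d$, and $|(v-\beta Q)_j|\le|v_j|$ for all other $j$.*
3. $P\le-\Upsilon\tau^2s/10+C\big(\|v_J\|_1+\tau_u|e|\big)$.

*Proof.* If $|u_k-u|\le s/2$, then $u_k$ is positive, its scale is at most $2s$, and its phase is within $1$ of $x$. The next step then moves $u_k$ by at most $10\gamma_us$. Since $10\tau_u\le1/2$, induction keeps the whole run in this range. This proves (1). It also shows that, during the run, $\psi$ depends on $v$ only through $v_J$.

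For (2), use $v-\beta Q=v+\eta_v(v_K-v)$ and

$$v_K=(1-\gamma_v)^Kv-\gamma_v\sum_{k<K}(1-\gamma_v)^{K-1-k}\nabla_v\psi(u_k,v_k).$$

The total coefficient of $v$ lies in $[1-\beta,1]$. The remaining term is supported on $J$ and has norm at most $2\beta s$.

For (3), let $E=\max_{k\le\max I}\big(|u_k-u|+\|(v_k-\bar v_k)_J\|\big)$. Lemmas 4.1 and 4.2 give

$$E\le\tau_u\big(E+C\tau^2s+|e|\big)+\|v_J\|_1+2\tau E.$$

Thus $E\le C(\|v_J\|_1+\tau_u|e|+\epsilon\tau^2s)$. Finally, $P$ differs from the average in Lemma 4.2 by at most $E$. ∎

We use Hoeffding's bound [10, Theorems 2 and 4 and their proofs]. If $Y$ is the mean of $m$ numbers sampled without replacement from a list in $[-R,R]$, then $\mathbb Ee^{\zeta(\mathbb EY-Y)}\le e^{\zeta^2R^2/(2m)}$ for every $\zeta>0$.

Let $s_t$, $x_t$ and $J_t$ correspond to $u^t$, and set

$$\omega=\frac{\Upsilon\alpha\tau^2}{40},\qquad\zeta=\frac{m\omega}{50\alpha^2}.$$

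**Lemma 4.4** (Persistence of the motion). *Suppose $\rho\le\epsilon\tau^4$ and $e^{-\zeta}\le\omega/2$. For Scaffold-P, suppose also $\tau_u\le\epsilon\tau^2$. Then for every $t\ge0$, with probability at least $(1-e^{-\zeta})^{t+1}$,*

$$s_t\ge e^{\lambda(\omega t-1)}\qquad\text{and}\qquad\frac1n\sum_i\|\nabla_vf_\star(u^t,v_i^t)\|^2\ge\frac\Gamma4s_t^2.\tag{4.5}$$

*Proof.* Measure the lag behind speed $\omega$ by

$$W_t=\max_{0\le t'\le t}\big(\omega(t-t')-(x_t-x_{t'})\big).$$

Let $\mathcal A_t$ be the event that $u^{t'}>0$ and $W_{t'}\le1$ for all $t'\le t$. Steps 1–3 take place on $\mathcal A_t$, and $\mathbb E_t$ conditions on the history before round $t$.

*Step 1: Lemma 4.3 applies up to round $t$.* For $t'\le t''\le t$ we have $s_{t'}\le e^\lambda s_{t''}\le2s_{t''}$. Also $|c_i^0|\le s_0$. By induction and Lemma 4.3(1), $|c_i^{t'}|\le4s_{t'}$ and $|e_i^{t'}|\le8s_{t'}$ for all $t'\le t$. Hence $Y_t=(u^{t+1}-u^t)/s_t$ is a sample mean of numbers in $[-10\alpha,10\alpha]$. In particular, $u^{t+1}=u^t(1+\lambda Y_t)>0$.

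*Step 2: the active coordinates are small.* Exactly $m$ clients update in each round, and $|J_t|\le11$. Lemma 4.3(2) therefore gives

$$\frac1n\sum_i\|(v_i^t)_{J_t}\|_1\le22\,p\beta\sum_{t'<t}s_{t'}\,\mathbf 1\{J_{t'}\text{ meets }J_t\text{ modulo }d\}.$$

A time $t'$ contributes only if $|x_t-x_{t'}-\ell d|\le10$ for some integer $\ell$. Since $x_t-x_{t'}\ge-1$ and $d\ge32$, we have $\ell\ge0$. Two times with the same $\ell$ have phases within $20$ of each other, so they are at most $21/\omega$ rounds apart. Each such time has $s_{t'}\le e^{1-\ell}s_t$. Summing over $\ell$ gives

$$\frac1n\sum_i\|(v_i^t)_{J_t}\|_1\le\frac{C\rho\alpha}\omega\,s_t\le C\epsilon\tau^2s_t.\tag{4.6}$$

Restricting the gradient to $J_t$ and comparing with $v=0$, we obtain from (4.2)

$$\|\nabla_vf_\star(u^t,v_i^t)\|\ge\sqrt\Gamma s_t-2\|(v_i^t)_{J_t}\|_1.$$

Together with (4.6), Jensen's inequality and $W_t\le1$, this shows that $\mathcal A_t$ implies (4.5).

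*Step 3: the phase drifts forward.* Lemma 4.3(3), (4.6) and $\sum_ie_i^t=0$ give $\mathbb E_tY_t\ge4\omega-C\epsilon\alpha\tau^2$. For small $\epsilon$, therefore,

$$x_{t+1}-x_t=\lambda^{-1}\log(1+\lambda Y_t)\ge Y_t-\lambda Y_t^2\ge3\omega+(Y_t-\mathbb E_tY_t).$$

The hypothesis $e^{-\zeta}\le\omega/2$ implies $\zeta\ge1$. Hoeffding's bound now yields

$$\mathbb E_te^{\zeta(\omega-x_{t+1}+x_t)}\le e^{-2\zeta\omega+50\zeta^2\alpha^2/m}=e^{-\zeta\omega}\le1-\frac\omega2\le1-e^{-\zeta}.$$

*Step 4: the probability of $\mathcal A_t$.* Put $Z_t=e^\zeta-e^{\zeta W_t}$. Since $W_{t+1}=\max(0,W_t+\omega-x_{t+1}+x_t)$, on $\mathcal A_t$ we have

$$\mathbb E_tZ_{t+1}\ge e^\zeta-1-(1-e^{-\zeta})e^{\zeta W_t}=(1-e^{-\zeta})Z_t.$$

On $\mathcal A_t\setminus\mathcal A_{t+1}$, the variable $Z_{t+1}$ is negative. Hence

$$\mathbb E[Z_{t+1}\mathbf 1_{\mathcal A_{t+1}}]\ge(1-e^{-\zeta})\,\mathbb E[Z_t\mathbf 1_{\mathcal A_t}].$$

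Since $Z_0=e^\zeta-1$ and $Z_t\le e^\zeta$, we conclude that $\Pr(\mathcal A_t)\ge(1-e^{-\zeta})^{t+1}$. ∎

#### 4.2.2. Divergence rate

From here on $\epsilon$ is fixed, and $c$ denotes a small absolute constant.

**Theorem 4.5** (Divergence above the threshold). *There are absolute constants $C_\star\ge1$ and $c>0$ with the following property. Suppose that (4.1) holds and*

$$L\alpha\le m/n^{2/3},\qquad h^4\ge C_\star\,\rho.$$

*Consider FedAvg-P, or Scaffold-P with $\eta_u\ge\sqrt m$. There is an instance satisfying Assumption 2.1, with identical clients, exact gradients, $d_u=1$, $d_v=O(h^{-2})$, and a loss that is strongly convex in $v$ and has infimum $0$, such that for all $t\ge0$,*

$$\mathbb Ef(u^t,\mathbf v^t)\ge cF_0\,e^{cL\alpha h^4t},\qquad\min\big(\mathcal G_v^t,\tilde{\mathcal G}_v^t\big)\ge cLF_0\,e^{cL\alpha h^4t}.$$

*The bound on $f(u^t,\mathbf v^t)$ also holds with probability at least $1-(t+1)e^{-cn^{4/9}}$.*

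*Proof.* Use (4.3) with $\lambda=\epsilon\tau^2$. Since $L\beta\ge h$, we have $\rho\ge ph/(L\alpha)\ge hn^{-1/3}$. Thus $1\ge h^3\ge C_\star n^{-1/3}$, which gives $n\ge C_\star^3$ and $h\ge n^{-1/9}$. Consequently,

$$\zeta\ge\frac{c\,mh^2}{L\alpha}\ge cn^{4/9},\qquad\lambda\omega\ge cL\alpha h^4\ge cph\ge cn^{-10/9}.$$

For Scaffold-P, also $h_u^2\le L\alpha/m\le n^{-2/3}$, so $h_u\le n^{-1/9}h^2$.

For large $C_\star$, all hypotheses of Lemma 4.4 therefore hold, and moreover $2e^{-\zeta}\le\lambda\omega$. The event (4.5) has probability at least $e^{-\lambda\omega(t+1)}$, and also at least $1-(t+1)e^{-\zeta}$. On this event $f\ge s_t^2/2$ and $s_t^2\ge ce^{2\lambda\omega t}$. Since $f\ge0$ everywhere, the claims for $f$ and $\mathcal G_v^t$ follow.

Each fine-tuning step multiplies the norm of the personal gradient by at least $1-2\gamma_v$. Hence $\tilde{\mathcal G}_v^t\ge(1-2\tau)^2\mathcal G_v^t$. ∎

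Theorems 3.5 and 4.5 locate the threshold of Scaffold-P at $h^4\asymp\rho$. Under (1.2), the divergent range is nonempty when $Cn^{5/9}\le m\le n/C$, so the exponent $5/9$ in Remark 3.6 is also sharp.

The loss (4.3) does not satisfy Assumption 2.3. A truncation restores that assumption.

**Corollary 4.6** (Bounded gradient dissimilarity). *Consider FedAvg-P under the step-size conditions of Theorem 4.5, and let $T\le\frac12e^{cn^{4/9}}$. There is an instance with identical clients, exact gradients and $d_v=O(h^{-2}+T)$ that satisfies Assumptions 2.1–2.3 with $b^2\le CLF_0$, on which*

$$\min\big(\mathcal G_v^t,\tilde{\mathcal G}_v^t\big)\ge cLF_0\qquad\text{for all }t<T.$$

*Proof.* Take $\lambda=\min(\epsilon\tau^2,1/(2T))$. Replace $\psi$ by $\chi(s)\psi$, where $\chi$ is smooth, takes values in $[0,1]$, equals $1$ for $s\le4$, and vanishes for $s\ge5$. The Lipschitz constant of the gradient grows by $O(\lambda)$, and the $u$-derivative is now bounded by $C$.

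Since $s_{t+1}\le(1+\lambda)s_t$, we have $s_t\le2$ for $t\le T$. All local iterates then have scale at most $4$, so the truncation does not affect the run. Lemma 4.4 gives (4.5) with probability at least $1-Te^{-\zeta}\ge1/2$. ∎

To compare with setting (A), let $\alpha=\beta$ and $\eta_u\ge\sqrt m$. The hypotheses then force $m\ge n^{5/9}$. At $T=n$, (3.6) would bound the average of $\tilde{\mathcal G}_v^t$ by $O(n^{-2/9}LF_0)$, which contradicts the corollary for large $n$. Hence the fourth root cannot be improved in setting (A) either.

### 4.3. Exact convergence rates

Between the two thresholds, the server tracks the adapted personal variables, while the stored ones lag behind. The following result, proved in Appendix A, quantifies this lag.

**Theorem 4.7** (Lower bound for stored iterates). *Consider FedAvg-P or Scaffold-P under (4.1), and let $T\ge1$. Each of the following bounds holds for all $t<T$ on some convex quadratic instance satisfying Assumption 2.1, with identical clients, exact gradients and $d_u=d_v=1$:*

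$$\text{(i)}\quad\mathcal G_u^t=\tilde{\mathcal G}_u^t\ge cF_0\min\Big(L,\frac1{\alpha T}\Big),\qquad\text{(ii)}\quad\mathcal G_u^t\ge cF_0\,h^2\min\Big(L,\frac1{\rho\alpha T}\Big).$$

For Scaffold-P with exact gradients and $T\ge1/(L\rho\alpha)$, both bounds in (3.6) are therefore tight. This completes Table 1. We finally optimize over the step size.

**Corollary 4.8** (Cost of a small personal outer step size). *Consider Scaffold-P with exact gradients, $K\ge2$, $m\ge n^{2/3}$ and $T\ge(n/m)^{3/2}$. Fix $\eta_u\ge\sqrt m$ and $\eta_v\ge1$, and let $\gamma_u\eta_u=\gamma_v\eta_v=\gamma$. With suprema over all instances satisfying Assumption 2.1 and $F_0>0$,*

$$\inf_{\gamma\le1/(LK)}\ \sup\ \frac1{LF_0}\cdot\frac1T\sum_{t<T}\Big(\mathcal G_u^t+\frac mn\mathcal G_v^t\Big)\asymp\frac1T\Big(1+\frac{(n/m)^{1/2}}{\eta_v}\Big),$$

$$\inf_{\gamma\le1/(LK)}\ \sup\ \frac1{LF_0}\cdot\frac1T\sum_{t<T}\Big(\tilde{\mathcal G}_u^t+\frac mn\tilde{\mathcal G}_v^t\Big)\asymp\frac1T\Big(1+\frac{(n/m)^{1/4}}{\eta_v}\Big).$$

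*Proof.* Let $\iota=1/2$ for the first claim and $\iota=1/4$ for the second. Put $\Xi=\max(1,p^{-\iota}/\eta_v)$ and $a=LK\gamma$. The assumption on $T$ gives $\Xi/T\le p$.

For the upper bounds, take $a=\kappa/\Xi$. Then $h\le\kappa p^\iota$, and Theorem 3.5 gives $C\Xi/T$.

For the lower bounds, first suppose $a\le C_\star^{1/4}/\Xi$. Then Theorem 4.7(i) gives $c\Xi/T$. Otherwise $\Xi>1$, and so $h=a/\eta_v>C_\star^{1/4}p^\iota$. There are two cases.

- If $\iota=1/4$, Theorem 4.5 gives $p\tilde{\mathcal G}_v^t/(LF_0)\ge cp\ge c\Xi/T$.
- If $\iota=1/2$, Theorem 4.7(ii) gives $\mathcal G_u^t/(LF_0)\ge c\min(h^2,a\Xi^2/T)\ge c\Xi/T$. ∎

## 5. Conclusion

Within the step-size range of [3], the personal run length of Scaffold-P has two critical values. At $(m/n)^{1/2}$ the stored iterates begin to lose accuracy, which a short fine-tuning restores. At $(m/n)^{1/4}$ convergence itself can fail, without any data heterogeneity or gradient noise.

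These lower bounds concern the algorithms of Section 2, not all methods for (1.1). We have not optimized constants, and we do not claim that the noise terms in Theorem 3.5 are tight. It remains open whether the divergence can occur for jointly convex losses.

## Appendix A. Proofs

**Proof of Lemma 3.4.** In setting (A), $q_i-\bar q$ is the average over $k\in I$ of

$$\nabla_uf_i(u^t,w_{i,k})-\frac1n\sum_j\nabla_uf_j(u^t,w_{j,k}).$$

Jensen's inequality and Assumption 2.3 give $H_t\le b$.

In setting (S), let $y_i^0=u^0$. Set $y_i^{t+1}=u^t$ if $i\in\mathcal S^t$, and $y_i^{t+1}=y_i^t$ otherwise. Define

$$D_t=\|y_i^t-u^t\|_*,\qquad B_t=\|c_i^t-\nabla_uM_i(y_i^t,v_i^t)\|_*.$$

Centering across clients cannot increase $\|\cdot\|_*$. Hence $H_t\le\|q_i-c_i^t\|_*\le B_t+2D_t$.

*Bounding $B_t$.* An unsampled client keeps $c_i$, $y_i$ and $v_i$. By (3.4) and (3.5),

$$\begin{aligned}B_{t+1}^2&=(1-p)B_t^2+p\,\|P_i-\nabla_uM_i(u^t,v_i^t-\beta Q_i)\|_*^2\\&\le(1-p)B_t^2+Cp\Big(E_t^2+\beta^2V_t^2+\frac{\sigma_u^2+\beta^2\sigma_v^2}K\Big).\end{aligned}$$

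By (3.3), $B_0^2\le C(V_0^2+\sigma_u^2/K)$. A unit gradient step in every $v_i$ decreases $f$ by at least $V_0^2/2$, so $V_0^2\le2F_0$. Since $\sum_{t<T}(1-p)^t\le\min(T,1/p)$,

$$\sum B_t^2\le C\Big(\frac{F_0}p+\sum(E_t^2+\beta^2V_t^2)+T\,\frac{\sigma_u^2+\beta^2\sigma_v^2}K\Big).\tag{A.1}$$

*Bounding $D_t$.* We have $y_i^{t+1}-u^{t+1}=\mathbf 1_{\{i\notin\mathcal S^t\}}(y_i^t-u^t)-\Delta u$. Expanding the square gives

$$\begin{aligned}D_{t+1}^2={}&(1-p)D_t^2+\mathbb E\|\Delta u\|^2-2\,\mathbb E\Big\langle\frac1n\sum_i(y_i^t-u^t),\Delta u\Big\rangle\\&+2p\,\mathbb E\Big\langle\frac1m\sum_{i\in\mathcal S^t}(y_i^t-u^t),\Delta u\Big\rangle.\end{aligned}$$

Conditioning on the past and using (3.4), the first cross term is at most $2\alpha D_t(U_t+E_t)$. By the Cauchy–Schwarz inequality, the second is at most $2pD_t(\mathbb E\|\Delta u\|^2)^{1/2}$. Young's inequality gives

$$D_{t+1}^2\le\Big(1-\frac p2\Big)D_t^2+\frac{4\alpha^2}p(U_t+E_t)^2+5\,\mathbb E\|\Delta u\|^2.$$

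With $D_0=0$, $\theta\le1/m$ and (3.5), we obtain

$$\sum D_t^2\le C\Big(\frac{\alpha^2}{p^2}\sum(U_t^2+E_t^2)+\frac{\alpha^2}{mp}\Big(\sum H_t^2+\frac{T\sigma_u^2}K\Big)\Big).\tag{A.2}$$

*Combining the bounds.* Multiply (A.1) and (A.2) by $\alpha/m$ and use (3.2):

$$\frac\alpha m\sum H_t^2\le C\Big(\frac{F_0}\alpha+\kappa\sum(\Lambda_t+E_t^2)+\kappa\,\frac\alpha m\sum H_t^2+T\mathcal N\Big).$$

By Lemma 3.2, $E_t^2\le C(\kappa\Lambda_t+\frac\alpha mH_t^2+\mathcal N)$. For small $\kappa$, the terms in $H_t$ can be absorbed into the left side. ∎

**Proof of Theorem 4.7.** We use the units of Section 4, and the constants in $O(\cdot)$ do not depend on $\epsilon$.

For a common quadratic form, $(P_i,Q_i)$ is a fixed linear function of $(u^t,v_i^t,e_i^t)$. Since $\sum_ie_i^t=0$, the means $(\bar u,\bar v)=\mathbb E(u^t,\frac1n\sum_iv_i^t)$ evolve by

$$\bar u^+=\bar u-\alpha P,\qquad\bar v^+=\bar v-\rho\alpha Q.$$

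Here $P,Q$ come from one local run started at $(\bar u,\bar v)$ with $e=0$. Jensen's inequality gives $\mathcal G_u^t\ge(\partial_uf_i(\bar u,\bar v))^2$.

*(i)* Take $f_i=\mu u^2/2$ with $\mu=\min(1,1/(2\alpha T))$ and $u^0=1$. Then $0\le P\le\mu\bar u$, so $\bar u\ge1/2$ for $t<T$. Hence $\mathcal G_u^t\ge\mu^2/4=\mu F_0/2$. Fine-tuning has no effect on this instance.

*(ii)* If $\rho\ge\tau^2$, the claim follows from (i), because $h\le1$ and $h^2/\rho\le\epsilon^{-2}$. Assume therefore that $\rho<\tau^2\le\epsilon\tau$, and take

$$f_i(u,v)=\tfrac12(u-v)^2+\tfrac\mu2v^2,\qquad\mu=\min\Big(1,\frac1{4\rho\alpha T}\Big).$$

Put $G=\bar u-\bar v$, $y=-\mu\bar v$ and $\bar r=\frac1K\sum_{k\in I}r_k\in[\tau/4,\tau]$. Start with $y=1$ and $G=\bar r$, so that $F_0\le1/\mu$. We claim that every round preserves

$$y>0,\qquad\bar r/2\le G/y\le2\bar r.\tag{A.3}$$

Assume (A.3), and let $E=\max_{k\le\max I}\big(|u_k-\bar u|+|v_k-\bar v-r_ky|\big)$. Then

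$$\partial_uf_i(u_k,v_k)=G-r_ky+O(E),\qquad\partial_vf_i(u_k,v_k)=-y+O(E+\tau y).$$

Summing the local steps gives $E=O(\epsilon(E+\tau y))$, so $E=O(\epsilon\tau y)$. Hence $P=G-\bar ry+O(\epsilon\tau y)$ and $|Q|\le2y$. Using $\rho\le\epsilon\tau$, we obtain

$$|y^+-y|\le2\mu\rho\alpha y,\qquad\frac{G^+}{y^+}=(1-\alpha)\frac Gy+\alpha\big(\bar r+O(\epsilon\tau)\big).$$

For small $\epsilon$, this preserves (A.3). The choice of $\mu$ keeps $y\ge1/2$ for $t<T$. Therefore $G\ge\tau/16$, and $\mathcal G_u^t\ge\tau^2\mu F_0/256$, which is (ii). ∎

## References

[1] Z. Charles and J. Konečný, *Convergence and accuracy trade-offs in federated learning and meta-learning*, AISTATS, 2021.

[2] Z. Charles and K. Rush, *Iterated vector fields and conservatism, with applications to federated learning*, arXiv:2109.03973, 2021.

[3] Y. Chen, L. Cao, K. Yuan, and Z. Wen, *Sharper convergence guarantees for federated learning with partial model personalization*, arXiv:2309.17409, 2023.

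[4] L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai, *Exploiting shared representations for personalized federated learning*, ICML, 2021.

[5] D. Davis and D. Drusvyatskiy, *Stochastic model-based minimization of weakly convex functions*, SIAM J. Optim., 29 (2019), pp. 207–239.

[6] C. T. Dinh, N. Tran, and J. Nguyen, *Personalized federated learning with Moreau envelopes*, NeurIPS, 2020.

[7] M. Glasgow, H. Yuan, and T. Ma, *Sharp bounds for federated averaging (local SGD) and continuous perspective*, AISTATS, 2022.

[8] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik, *Lower bounds and optimal algorithms for personalized federated learning*, NeurIPS, 2020.

[9] F. Hanzely, B. Zhao, and M. Kolar, *Personalized federated learning: A unified framework and universal optimization techniques*, arXiv:2102.09743, 2021.

[10] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

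[11] S. Zhu, J. Zeng, Z. Kou, Y. Tong, and Y. Liu, *Predicting block-coordinate performance via cross-curvature*, arXiv:2609.33489, 2026.

[12] Y. Peng, Z. Tang, and W. Jia, *Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness*, arXiv:2609.00045, 2026.

[13] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh, *SCAFFOLD: Stochastic controlled averaging for federated learning*, ICML, 2020.

[14] B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas, *Communication-efficient learning of deep networks from decentralized data*, AISTATS, 2017.

[15] K. Mishchenko, S. Hanzely, and P. Richtárik, *Convergence of first-order algorithms for meta-learning with Moreau envelopes*, arXiv:2301.06806, 2023.

[16] K. Mishchenko, R. Islamov, E. Gorbunov, and S. Horváth, *Partially personalized federated learning: Breaking the curse of data heterogeneity*, arXiv:2305.18285, 2023.

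[17] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, and L. Xiao, *Federated learning with partial model personalization*, ICML, 2022.

[18] S. J. Reddi, S. Sra, B. Póczos, and A. Smola, *Fast incremental method for smooth nonconvex optimization*, IEEE Conference on Decision and Control, 2016.

[19] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich, *SCAFFOLD under Hessian similarity: Sharp convergence rates*, arXiv:2610.35663, 2026.
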